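# A Converse to Polyak's Convexity Bound for Square Quadratic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polyak's bound gives a radius below which a quadratic map sends balls to convex sets. We prove a converse for maps with as many equations as unknowns. For such a map of $\mathbb R^n$, Dymarsky's radius $\varepsilon_{\max}$ is exactly the largest radius at which the map is injective with convex image. It is also exactly the radius of recovery by semidefinite relaxation. It exceeds the preconditioned Polyak bound by a factor of at most $2\pi\sqrt n$, and a discrete Riccati map shows that the order $\sqrt n$ is attained. With one extra unknown the factor can be infinite.

## 1 Introduction and Main Result

### 1.1 Two Radii of Convexity

Consider a quadratic map from $\mathbb R^n$ to $\mathbb R^m$,
$$f_i(x)=x^TA_ix-2v_i^Tx, \tag{1.1}$$
with symmetric matrices $A_i$ and linearly independent vectors $v_i$. For $c\in\mathbb R^m$ write $A_c=\sum c_iA_i$ and $v_c=\sum c_iv_i$. A number added to a matrix stands for that multiple of the identity, and $B_\varepsilon$ is the closed ball of radius $\varepsilon$ about the origin.

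Polyak [1] proved that $f(B_\varepsilon)$ is convex up to a radius determined by the smallest singular value of the Jacobian at the origin and by the Lipschitz constant of the Jacobian. Xia [2] improved the estimate of the Lipschitz constant. Dymarsky [3] extended convexity up to the radius
$$\varepsilon_{\max}=\inf\big\{|x|:\ (A_c-\lambda_{\rm m}(A_c))x=v_c\ \text{ for some } c\ne0\big\},\qquad \lambda_{\rm m}(A)=\min\{\lambda_{\min}(A),0\}. \tag{1.2}$$
In [3] this is written as $\lim_{\epsilon\to0^+}\min_{|c|=1}|(A_c-\lambda_{\rm m}(A_c)+\epsilon)^{-1}v_c|$. The two forms agree: the minimized functions are continuous on a compact set and increase as $\epsilon$ decreases, so the limit and the minimum commute.

Since $\|A_c-\lambda_{\rm m}(A_c)\|\le2\|A_c\|$, one has $\varepsilon_{\max}\ge\varepsilon_{\rm est}$, where [3]
$$\varepsilon_{\rm est}=\min_{c\ne0}\frac{|v_c|}{2\|A_c\|}. \tag{1.3}$$
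This is Polyak's bound after the equations are preconditioned so that the $v_i$ are orthonormal.

These results all estimate the radius from below. Polyak's bound is attained by a planar example (see [2]), but it seems not to have been asked how much it can lose. If $n>m$, the loss is unlimited. For
$$f_i(x)=2x_ix_n-2x_i,\qquad i=1,\dots,m<n, \tag{1.4}$$
the smallest eigenvalue $-|c|$ of $A_c$ has the eigenvector $c-|c|e_n$, which is not orthogonal to $v_c=c$. Hence $\varepsilon_{\max}=\infty$, while $\varepsilon_{\rm est}=1/2$.

### 1.2 Square Quadratic Maps

Call $f$ *square* if $m=n$. This is the "empty shell" case of [3], in which a small sphere is mapped onto the boundary of a convex body. Our first result says that $\varepsilon_{\max}$ then has several intrinsic meanings.

Let $I(c)$ be the smallest interval containing $0$ and the spectrum of $A_c$. The standard semidefinite relaxation of the system $f(x)=z$ is
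$$\text{minimize }\operatorname{Tr}Y\quad\text{subject to}\quad \operatorname{Tr}(A_iY)-2v_i^Ty=z_i,\qquad Y\succeq yy^T. \tag{1.5}$$

**Proposition 1.** For a square map and $0<\varepsilon<\infty$, the following are equivalent.

- (a) $\varepsilon\le\varepsilon_{\max}$.
- (b) $f$ is injective on $B_\varepsilon$ and $f(B_\varepsilon)$ is convex.
- (c) Whenever $|x|<\varepsilon$, the unique solution of (1.5) with $z=f(x)$ is $(y,Y)=(x,xx^T)$.
- (d) For $c\ne0$ and $\lambda\in I(c)$, the equation $(A_c-\lambda)x=v_c$ has no solution with $|x|<\varepsilon$.

Definition (1.2) involves only the left endpoint of $I(c)$. Statement (d) covers the whole interval, and this leads to the main result.

**Proposition 2.** Every square map of $\mathbb R^n$ satisfies
$$\varepsilon_{\rm est}\ \le\ \varepsilon_{\max}\ \le\ 2\pi\sqrt n\ \varepsilon_{\rm est}. \tag{1.6}$$
If the matrices $A_i$ commute, then $2\pi\sqrt n$ can be replaced by $2\sqrt{4n-3}$.

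Let $\kappa_n$ be the supremum of $\varepsilon_{\max}/\varepsilon_{\rm est}$ over all nonlinear square maps of $\mathbb R^n$.

**Proposition 3.** The map
$$f_k(x)=x_k^2-2x_k+2\sum_{j>k}x_j^2,\qquad k=1,\dots,n, \tag{1.7}$$
has $\varepsilon_{\max}=1$ and $\varepsilon_{\rm est}=1/(2\sqrt{4n-3})$. Thus the constant for commuting matrices is exact for every $n$. In general, $\kappa_n\ge2\sqrt{6n-7}$ for $n\ge2$, and $\kappa_n/\sqrt n$ converges to a limit between $2\sqrt6\approx4.90$ and $2\pi\approx6.28$.

We do not determine the value of this limit.

By Proposition 1(b), these statements answer a question of Bieberbach type. If $x+Q(x)$, with $Q$ homogeneous quadratic, maps the unit ball of $\mathbb R^n$ injectively onto a convex set, then $\max_{|x|=1}|Q(x)|\le\frac\pi2\sqrt n$, and the order is sharp. For holomorphic convex maps of the complex ball, the corresponding bound is $1$ in every dimension [4].

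By Proposition 1(c), they also concern semidefinite relaxation. Its local exactness, with lower bounds on the admissible perturbation, is established in [5]. For square systems we obtain the exact radius, and a limit on how far it can exceed Polyak's bound.

## 2 Filling the Empty Shell

We use two elementary identities. The Jacobian $J$ of $f$ satisfies
$$f(x)-f(x')=J\Big(\frac{x+x'}2\Big)(x-x'),\qquad J(x)^Tc=2(A_cx-v_c). \tag{2.1}$$
The midpoint of two distinct points of $B_\varepsilon$ is an interior point. So for a square map the following three properties coincide: injectivity on $B_\varepsilon$, injectivity on its interior, and invertibility of $J$ on its interior.

Next, if $(A_c-\lambda)x=v_c$, then for all $y$,
$$c\cdot f(y)-c\cdot f(x)=(y-x)^T(A_c-\lambda)(y-x)+\lambda(|y|^2-|x|^2). \tag{2.2}$$

**Lemma 1.** Let $f$ be square and $|x|<\varepsilon_{\max}$. Then there is a $c$ such that $A_c+1$ is positive-definite and $(A_c+1)x=v_c$.

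**Proof of Lemma 1.** For $x=0$ take $c=0$. Otherwise put $r=|x|$ and use the minimizer map of [3].

For a unit vector $c$, the length of $(A_c-\lambda)^{-1}v_c$ is strictly increasing in $\lambda\in(-\infty,\lambda_{\rm m}(A_c))$. It rises from $0$ to a limit which is at least $\varepsilon_{\max}$. Hence there is a unique $\lambda(c)<\lambda_{\rm m}(A_c)$ for which
$${\rm x}(c)=(A_c-\lambda(c))^{-1}v_c$$
has length $r$. By (2.2), ${\rm x}(c)$ is the unique minimizer of $c\cdot f$ on $B_r$. Uniqueness and compactness show that it depends continuously on $c$. Also ${\rm x}(c)\ne{\rm x}(-c)$, since $c\cdot f$ is not constant on $B_r$.

Suppose that ${\rm x}(\cdot)$ omits a point of the sphere of radius $r$. Stereographic projection from that point gives a continuous map $S^{n-1}\to\mathbb R^{n-1}$ which separates every antipodal pair. This contradicts the Borsuk–Ulam theorem. So $x={\rm x}(c)$ for some $c$, and dividing $c$ by $-\lambda(c)>0$ gives the claim. ∎

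**Proof of Proposition 1.**

*(a) implies (c).* This is the usual dual certificate argument (compare [5, Lemma 2.4]). Take $c$ from Lemma 1 and put $H=A_c+1$. Every feasible point of (1.5) with $z=f(x)$ satisfies
$$\operatorname{Tr}Y-|x|^2=\operatorname{Tr}\big(H(Y-yy^T)\big)+(y-x)^TH(y-x).$$
The right side is nonnegative and vanishes only at $(x,xx^T)$.

*(c) implies (b).* Two interior points with the same image give the same problem (1.5), so they coincide. Thus $f$ is injective on $B_\varepsilon$ and $J$ is invertible in the interior. The image $U$ of the interior is therefore open.

Let $K$ be the set of all $z$ for which (1.5) has a feasible point with $\operatorname{Tr}Y<\varepsilon^2$. It is convex and contains $U$. Suppose that $z\in K\setminus U$, with such a feasible point $(y,Y)$. Let $s_0\in(0,1]$ be the least $s\ge0$ with $sz\notin U$.

For $0\le s<s_0$ we have $sz=f(x_s)$ with $|x_s|<\varepsilon$, and $(sy,sY)$ is feasible for $sz$. By (c),
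$$|x_s|^2\le s\operatorname{Tr}Y\le\operatorname{Tr}Y<\varepsilon^2.$$
Hence the $x_s$ accumulate at an interior point as $s\to s_0$, and $s_0z\in U$. This is a contradiction. So $U=K$, and its closure $f(B_\varepsilon)$ is convex.

*(b) implies (a).* Suppose that $(A_c-\lambda)x=v_c$ with $c\ne0$, $\lambda=\lambda_{\rm m}(A_c)$ and $|x|<\varepsilon$. If $\lambda=0$, then $J(x)^Tc=0$, which contradicts injectivity. Otherwise $\lambda=\lambda_{\min}(A_c)<0$, and by (2.2) the minimizers of $c\cdot f$ on $B_\varepsilon$ form the set
$$\Sigma=\{y\in x+\ker(A_c-\lambda):\ |y|=\varepsilon\}. \tag{2.3}$$
This is a sphere of some dimension $d\ge0$. Its image is a face of the convex set $f(B_\varepsilon)$, so it is convex. But the image is homeomorphic to $\Sigma$, and a sphere is not contractible.

*(a) and (d) are equivalent.* Since $\lambda_{\rm m}(A_c)\in I(c)$, (d) implies (a). Conversely, assume (a), and let $(A_c-\lambda)x=v_c$ with $c\ne0$ and $|x|<\varepsilon$. Let $c'$ be the vector given by Lemma 1. By (2.1),
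$$J(x)^Tc=2\lambda x,\qquad J(x)^Tc'=-2x.$$
We have already shown that $J(x)$ is invertible. Hence $c=-\lambda c'$ and $\lambda\ne0$, so that
$$A_c-\lambda=-\lambda(A_{c'}+1).$$
If $\lambda<0$, it lies strictly below the spectrum of $A_c$. If $\lambda>0$, it lies strictly above. In both cases $\lambda\notin I(c)$. ∎

**Corollary 1.** Let $f$ have the form (1.1) with $m=n$ and arbitrary $v_i$, and suppose that $f$ is harmonic, that is, $\operatorname{Tr}A_i=0$. If $f$ maps the unit sphere injectively onto the boundary of a convex body $K$, then it maps $B_1$ injectively onto $K$.

**Proof of Corollary 1.** Here $\lambda_{\rm m}(A_c)=\lambda_{\min}(A_c)$. Suppose the equation in (1.2) has a solution with $|x|<1$. By (2.2), the minimizers of $c\cdot f$ on the unit sphere form a sphere (2.3). This sphere is mapped homeomorphically onto a face of $K$, which is impossible.

Excluding the solution $x=0$ shows that the $v_i$ are independent, and excluding the others shows that $\varepsilon_{\max}\ge1$. So $f$ is injective on $B_1$ with convex image. The image contains $\partial K$, hence $K$, and it lies in $K$ by the maximum principle. ∎

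*Comment.* For planar harmonic maps of any degree, this is the Radó–Kneser–Choquet theorem. That theorem fails for general harmonic maps in higher dimensions [6].

## 3 Upper Bound on $\varepsilon_{\max}$

### 3.1 General Matrices

Statement (d) requires a sum of at most $n$ double poles to be large on a whole interval. The next lemma limits the length of that interval. It is a counterpart for double poles of Boole's lemma on sums of simple poles (see [7]). The proof follows the familiar majorization method for weak-type bounds on conjugate functions [8].

**Lemma 2.** For distinct real numbers $s_1,\dots,s_k$ and positive $a_1,\dots,a_k$, the set
$$E=\Big\{t\in\mathbb R:\ \sum_j\frac{a_j^2}{(t-s_j)^2}\ge1\Big\}$$
has Lebesgue measure at most $\pi\sum_ja_j$.

**Proof of Lemma 2.** Take square roots with nonnegative real part. The function $\zeta\mapsto\operatorname{Re}\sqrt\zeta$ is continuous and nonnegative on $\mathbb C$. It vanishes on $(-\infty,0]$ and is harmonic elsewhere, so it is subharmonic. Therefore
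$$V(z)=\operatorname{Re}\sqrt{1-\sum_j\frac{a_j^2}{(z-s_j)^2}}\ -\ \sum_j\frac{a_j\operatorname{Im}z}{|z-s_j|^2}$$
is subharmonic in the upper half-plane.

Near $s_j$, the square root equals $\pm ia_j/(z-s_j)+O(|z-s_j|)$. Its real part is then $a_j\operatorname{Im}z/|z-s_j|^2+O(|z-s_j|)$, so $V(z)\to0$ as $z\to s_j$. At infinity $V\to1$. Thus $V$ is bounded and continuous on the closed half-plane. On the real line $0\le V\le1$, and $V=0$ on $E$.

Such a function is at most the Poisson integral of its boundary values. Hence
$$V(i\eta)\le1-\frac1\pi\int_E\frac{\eta\,dt}{t^2+\eta^2}\qquad(\eta>0).$$
On the other hand, the definition of $V$ gives
$$V(i\eta)=1-\frac1\eta\sum_ja_j+O(\eta^{-2}).$$
Subtract $1$, multiply by $\eta$ and let $\eta\to\infty$. ∎

**Proof of (1.6).** Fix $c\ne0$. Let $s_1,\dots,s_k$ be the distinct eigenvalues of $A_c$ whose eigenspaces are not orthogonal to $v_c$. Let $a_j$ be the lengths of the corresponding projections of $v_c$.

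Suppose that $I$ is an interval such that, for $\lambda\in I$, the equation $(A_c-\lambda)x=v_c$ has no solution with $|x|<\varepsilon$. Then
$$\sum_j\frac{a_j^2}{(\lambda-s_j)^2}\ge\varepsilon^2$$
for all but finitely many $\lambda\in I$. Lemma 2 and the Cauchy–Schwarz inequality give
$$|I|\ \le\ \frac\pi\varepsilon\sum_ja_j\ \le\ \frac{\pi\sqrt k\,|v_c|}{\varepsilon},\qquad k\le n. \tag{3.1}$$
By Proposition 1, this applies to $I=I(c)$ for every finite $\varepsilon\le\varepsilon_{\max}$. Since $\|A_c\|\le|I(c)|$, we get
$$\varepsilon\le\pi\sqrt n\,\frac{|v_c|}{\|A_c\|}.$$
Minimizing over $c$ proves (1.6). ∎

In particular, $\varepsilon_{\max}$ is finite for every nonlinear square map.

### 3.2 Commuting Matrices

Both radii are unchanged by an invertible linear transformation of the equations. We may therefore assume that $v_i=e_i$, and we call such a square map *normalized*. Then $v_c=c$ and, as in [3, Lemma 2],
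$$\varepsilon_{\rm est}=\frac1{2L},\qquad L=\max_{|c|=1}\|A_c\|=\max_{|h|=1}|Q(h)|,\qquad Q(h)=(h^TA_ih)_i. \tag{3.2}$$
Replacing $f(x)$ by $f(rx)/r$ preserves the normalization and divides both radii by $r$.

**End of the proof of Proposition 2.** Let $f$ be nonlinear with commuting $A_i$. Diagonalize them by an orthogonal change of $x$, normalize, and rescale so that $\varepsilon_{\max}=1$. Write $A_k=\operatorname{diag}(a_{k1},\dots,a_{kn})$.

For $c=e_k$ and $\lambda\ne a_{kk}$, the vector $e_k/(a_{kk}-\lambda)$ solves $(A_c-\lambda)x=c$. By (d), $|\lambda-a_{kk}|\le1$ for every $\lambda\in I(e_k)$. Taking $\lambda=0$ gives $|a_{kk}|\le1$, and then taking $\lambda=a_{kj}$ gives $|a_{kj}|\le2$. Hence
$$L^2=\max_j\sum_ka_{kj}^2\le1+4(n-1),$$
and $\varepsilon_{\max}/\varepsilon_{\rm est}=2L\le2\sqrt{4n-3}$. ∎

## 4 Maps with a Large Radius

### 4.1 Joining Two Maps

Let $f$ be normalized and let $w\in\mathbb R^n$. Write $I_w(c)$ for the smallest interval containing $I(c)$ and $w\cdot c$. Call the pair $(f,w)$ *admissible* if, for all $c\ne0$ and $\lambda\in I_w(c)$, the equation $(A_c-\lambda)x=c$ has no solution with $|x|<1$. An admissible pair has $\varepsilon_{\max}\ge1$.

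**Lemma 3.** If $(f,w)$ and $(f',w')$ are admissible in dimensions $n$ and $n'$, then so is the pair
$$g(x,x')=\big(f(x)+w|x'|^2,\ f'(x')\big),\qquad w''=(w,w').$$

**Proof of Lemma 3.** The map $g$ is normalized. Its matrix for a nonzero covector $(c,c')$ is $A_c\oplus(A'_{c'}+w\cdot c)$. The intervals
$$I_1=I_w(c),\qquad I_2=w\cdot c+I'_{w'}(c')$$
both contain $w\cdot c$, so their union is an interval. This union contains $0$, the number $w\cdot c+w'\cdot c'$ and the spectrum of the matrix. It therefore suffices to treat $\lambda\in I_1\cup I_2$.

If $c=0$ then $I_1\subset I_2$, and if $c'=0$ then $I_2\subset I_1$. So either $c\ne0$ and $\lambda\in I_1$, or $c'\ne0$ and $\lambda\in I_2$. In the first case the first block of the equation forces $|x|\ge1$. In the second case the second block forces $|x'|\ge1$. ∎

**Lemma 4.** The following pairs are admissible:
$$f(x)=x^2-2x,\qquad w=2; \tag{4.1}$$
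$$f(x)=\big(-x_2^2-2x_1,\ \ 2x_1x_2+\sqrt3\,|x|^2-2x_2\big),\qquad w=(0,2\sqrt3). \tag{4.2}$$

**Proof of Lemma 4.** For (4.1), $\lambda$ lies between $0$ and $2c$. So $|c-\lambda|\le|c|$, and $(c-\lambda)x=c$ forces $|x|\ge1$.

For (4.2), suppose that $(A_c-\lambda)x=c$ with $c\ne0$ and $|x|<1$. We show that $\lambda\notin I_w(c)$. Put
$$\mu=\lambda-\sqrt3c_2,\qquad t=-c_1-\mu,\qquad \ell=1-x_1>0,\qquad s=x_2/\ell.$$
The equations read $-\mu x_1+c_2x_2=c_1$ and $c_2x_1+tx_2=c_2$. They give
$$c_2=ts,\qquad \mu=-t(s^2+1/\ell).$$
Here $t\ne0$, since otherwise $c=0$. Dividing $(c,\lambda)$ by $t$, we may assume that $t=1$. Then
$$A_c-\lambda=\begin{pmatrix}s^2+1/\ell&s\\ s&1\end{pmatrix}$$
is positive-definite, so $\lambda$ lies below the spectrum of $A_c$.

The condition $|x|<1$ is equivalent to $1/\ell>(1+s^2)/2$. Therefore
$$-\mu>\frac{1+3s^2}2\ge\sqrt3\,|s|.$$
It follows that $\lambda=\mu+\sqrt3s<\min\{0,2\sqrt3s\}=\min\{0,w\cdot c\}$. ∎

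### 4.2 The Largest Ratio

**Proof of Proposition 3.**

*The map (1.7).* Joining $n$ copies of (4.1) produces (1.7), so $\varepsilon_{\max}\ge1$. We have $Q(e_n)=(2,\dots,2,1)$, so $L\ge\sqrt{4n-3}$. The matrices commute, so Proposition 2 gives $2L\varepsilon_{\max}\le2\sqrt{4n-3}$. Hence both lower bounds are equalities.

*Comparison with admissible pairs.* Let $\Gamma_n$ be the supremum of $|w|$ over admissible pairs in dimension $n$. Applying (3.1) with $c=w/|w|$ and $I=I_w(c)$ gives $\Gamma_n\le\pi\sqrt n$. Lemmas 3 and 4 give
$$\Gamma_{n+n'}^2\ge\Gamma_n^2+\Gamma_{n'}^2,\qquad \Gamma_1^2\ge4,\qquad \Gamma_2^2\ge12. \tag{4.3}$$
By (3.2) and rescaling, $\kappa_n$ is the supremum of $2L$ over normalized maps with $\varepsilon_{\max}\ge1$. We claim that for $n\ge2$,
$$2\sqrt{\Gamma_{n-1}^2+1}\ \le\ \kappa_n\ \le\ 2\Gamma_n. \tag{4.4}$$

For the left inequality, join an admissible pair $(f,w)$ in dimension $n-1$ with (4.1). The resulting map has $\varepsilon_{\max}\ge1$ and $Q(e_n)=(w,1)$.

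For the right inequality, let $f$ be normalized with $\varepsilon_{\max}\ge1$. Choose a unit vector $h$ with $|Q(h)|=L$, and put $w=Q(h)$. Then $w\cdot c=h^TA_ch$ lies in $I(c)$, so $I_w(c)=I(c)$. By Proposition 1(d), the pair $(f,w)$ is admissible.

*The limit.* From (4.3), $\Gamma_n^2\ge6n-2$ for all $n\geq1$, and (4.4) gives $\kappa_n\ge2\sqrt{6n-7}$. By Fekete's lemma, $\Gamma_n^2/n$ converges to its supremum, which lies in $[6,\pi^2]$. By (4.4), $\kappa_n/\sqrt n$ converges to a limit in $[2\sqrt6,2\pi]$. ∎

*Comment.* Put $x_k=u(k/n)/(2n)$. Then (1.7), multiplied by $2n$, is a discretization of
$$u\ \mapsto\ g(t)=\int_t^1u^2-2u(t)$$
on $L^2(0,1)$, and $B_1$ corresponds to the ball of radius $2\sqrt n$. This is an integrated form of the Riccati, or Miura, map (see [9]).

The continuous map is injective and sends *every* centered ball to a convex set, by the classical comparison principle. Indeed, $z(t)=\int_t^1u^2$ is the unique solution of
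$$-z'=\tfrac14(z-g)^2,\qquad z(1)=0,$$
and $u=(z-g)/2$. The right side is jointly convex in $(z,g)$. So the solution for an average of two functions $g$ lies between $0$ and the average of their solutions. In particular $\|u\|^2=z(0)$ is convex in $g$. Thus Proposition 2 has no analogue in Hilbert space.

## 5 Further Estimates

### 5.1 Size of the Image

**Corollary 2.** If a normalized map is injective on $B_1$ with convex image, then
$$B_{1/(\pi\sqrt n)}\ \subset\ f(B_1)\ \subset\ B_{2+\pi\sqrt n}.$$
Both radii have the best possible order in $n$.

**Proof of Corollary 2.** Propositions 1 and 2 give $L\le\pi\sqrt n$, which implies the second inclusion. For a unit vector $c$ and $t=1/(\pi\sqrt n)$, we have
$$c\cdot f(tc)\le t^2L-2t\le-t.$$
Since $f(B_1)$ is compact and convex, it contains $B_t$.

For the map (1.7), $|f(-e_n)|=\sqrt{4n+5}$. With $c_k=k$ we get
$$c\cdot f(x)=\sum_k(k^2x_k^2-2kx_k)\ge-n,\qquad |c|^2\ge n^3/3.$$
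So its image contains no centered ball of radius larger than $\sqrt{3/n}$. ∎

### 5.2 Computable Bounds

The constant $L$ is itself difficult to compute. The papers [2] and [3] therefore use, respectively, the upper estimates
$$L_{\rm new}=\lambda_{\max}^{1/2}\Big(\sum_iA_i^2\Big),\qquad L_{\rm n}=\lambda_{\max}^{1/2}\big(\operatorname{Tr}(A_iA_j)\big).$$
The second is the maximum of the Frobenius norm of $A_c$ over unit $c$. Both lie between $L$ and $\sqrt n\,L$. If $L'$ denotes either one, then for a normalized map (1.6) gives
$$\frac1{2L'}\ \le\ \varepsilon_{\max}\ \le\ \frac{\pi n}{L'}.$$
So after preconditioning, one eigenvalue computation determines $\varepsilon_{\max}$ within a factor $2\pi n$.

For $L_{\rm n}$ this order cannot be improved. For (1.7) and $c=(1,\dots,1)/\sqrt n$, the squared Frobenius norm of $A_c$ is $(4n^2-1)/3$. We do not know whether $L_{\rm new}$ always determines $\varepsilon_{\max}$ within a factor $O(\sqrt n)$.

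### 5.3 Complex Variables

The paper [3] also treats $x\in\mathbb C^n$ with hermitian $A_i$. The square case is then $m=2n$. Such a map is a real square map of $\mathbb R^{2n}$ with the same two radii, and each $A_c$ has at most $n$ distinct eigenvalues. By (3.1), inequality (1.6) holds with $n$ the complex dimension.

The lower bounds of Proposition 3 also carry over. Given a normalized real map, use the $2n$ functions $x^*A_ix-2\operatorname{Re}x_i$ and $-2\operatorname{Im}x_i$. The covector $(c,c')$ has matrix $A_c$ and vector $c+ic'$, so $\varepsilon_{\rm est}$ is unchanged. If $c=0$, the equation in (1.2) has no solution. If $c\ne0$, the real part of any solution solves the real equation. Hence $\varepsilon_{\max}$ does not decrease.
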